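# An Elementary Proof of the Harmonic Bound for 3-Dimensional Strip Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Three dimensional strip packing asks for a minimum height packing of rectangular items in a strip whose base is the unit square. We study the version in which every side of every item is at most 1, and the items are placed parallel to the axes without rotation.

Bansal and Sviridenko, and also Han, Iwama and Zhang, showed that for every fixed $\epsilon>0$ this problem has a polynomial time algorithm with asymptotic approximation ratio at most $T_\infty+\epsilon$, where $T_\infty\approx 1.691$ is the Harmonic constant. We give a short proof of this theorem from first principles, without linear programming or duality. The algorithm cuts one sorted list of the items into slabs. The analysis finds a good packing of these slabs by running lines through a stretched optimum packing.

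## 1 Introduction

An instance $I$ of three dimensional (3D) strip packing is a nonempty list of items $(x_i,y_i,z_i)$ with rational sides in $(0,1]$. The items are to be translated into the strip $[0,1]^2\times[0,\infty)$ so that their interiors are disjoint. The least height of such a packing is denoted by $\mathrm{Opt}(I)$. We say that an algorithm has asymptotic approximation ratio at most $R$ if its packing always has height at most $R\cdot\mathrm{Opt}(I)+C$, for a constant $C$ independent of $I$.

The problem contains 2D strip packing, for which Kenyon and Rémila [15] gave an asymptotic approximation scheme. It also contains 2D bin packing, which has no such scheme unless P = NP [1]. For 3D strip packing, a line of work starting with the ratio 3.25 of Li and Cheng [17] led to the ratio $2+\epsilon$ of Jansen and Solis-Oba [13]. Extending Caprara's result for 2D bin packing [5], Bansal and Sviridenko [3] and Han, Iwama and Zhang [11] reached $T_\infty+\epsilon$; see also their joint article [2]. Jansen and Prädel [12] later obtained $3/2+\epsilon$ by considerably more involved arguments.

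The proofs in [3] and [11] both split the items into Harmonic classes and build slabs for each class, with a separate procedure and a separate analysis for the narrow items. Bansal and Sviridenko then modify the Kenyon–Rémila algorithm so that wide slabs avoid the cutting planes, and compare its linear program with the optimum. The proof of Han, Iwama and Zhang is the simplest one we know. It packs the slabs with an approximation scheme for 1D bin packing. Its analysis quotes the Harmonic inequality, the integrality gap of the configuration LP, the existence of a monotone optimal dual solution, the fact that this solution defines a dual feasible function, and a product inequality for two dual feasible functions.

In this paper we prove the $T_\infty+\epsilon$ bound (Theorem 6) without quoting any result. Two changes make this possible.

- The slabs are consecutive pieces of a single list, sorted by depth. The Harmonic classes appear only inside a short lemma about rectangles, so the rest of the proof treats all widths alike.
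- The lines through a stretched optimum packing fall into a constant number of types. Opening bins for each type in proportion to its area gives an integral packing of the slabs directly. This one count replaces the linear program, its dual and the product inequality.

The contribution is this simplification. The bound is not new, and the ingredients have earlier sources. Lemma 1 is essentially due to Lee and Lee [16]. Lemma 2 is the shelf argument of Coffman et al. [7], applied to Harmonic classes in the spirit of [5]. Lemma 3 corresponds to Lemma 7 of [3] and is a case of a theorem of Fekete and Schepers [8]; our proof uses the known connection with superadditive functions [6]. Batching a sorted list was used for 2D strip packing in [10], and batching by Harmonic volume within a class appears in [18]. The grouping of the slabs and the treatment of thin slabs follow Fernandez de la Vega and Lueker [9]. Lines through a packing define the bar relaxation [4], and Lemma 10 of [3] makes a related use of planes.

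Section 2 proves the two preliminary lemmas. Section 3 describes and analyzes the algorithm.

## 2 Notation and Preliminaries

The $x$, $y$ and $z$ dimensions are called depth, width and height, and box sizes are written in this order. Items are regarded as open boxes. Throughout, $k\ge2$ is a fixed integer that controls the accuracy.

**Harmonic transformation:** For $y\in(0,1]$ let $\tilde y=1/\lfloor 1/y\rfloor$, the smallest unit fraction that is at least $y$. We round all widths in this way, however small they are. For a positive integer $q$ let
$$S(q)=\frac1{q_1}+\frac1{q_2}+\cdots,\qquad\text{where } q_1=q,\quad q_{j+1}=q_j(q_j+1).$$
Then $S(q)=1/q+S(q(q+1))$. The Harmonic constant is $T_\infty=S(1)=1+\frac12+\frac16+\frac1{42}+\cdots$.

**Lemma 1** *If $y_1,\dots,y_n$ are positive and $\sum_i y_i\le1$, then $\sum_i\tilde y_i\le T_\infty$.*

**Proof:** We show by induction on $n$ that, for every positive integer $q$, the bound $\sum_i y_i\le 1/q$ implies $\sum_i\tilde y_i\le S(q)$.

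If some $y_i$ exceeds $1/(q+1)$, then $\tilde y_i=1/q$ and the other terms sum to less than $1/(q(q+1))$. Induction gives the bound $1/q+S(q(q+1))=S(q)$.

Otherwise each $r_i=\lfloor1/y_i\rfloor$ is at least $q+1$. Since $y_i>1/(r_i+1)$, we have $\tilde y_i\le(1+\frac1{r_i})y_i\le(1+\frac1{q+1})y_i$. Hence $\sum_i\tilde y_i\le\frac1q+\frac1{q(q+1)}\le S(q)$. This case also covers $n=0$. ∎

**Next Fit Decreasing Height (NFDH):** This rule takes rectangles from tallest to shortest and puts them side by side on a shelf of width 1. When a rectangle does not fit, it starts a new shelf on top. Each shelf is as tall as its first rectangle.

**Lemma 2** *Rectangles with unit fraction widths, heights at most 1 and total area $A$ can be packed in polynomial time in a strip of width 1 and height at most $\frac{k}{k-1}A+k$.*

**Proof:** Form $k$ classes: one for each of the widths $1,\frac12,\dots,\frac1{k-1}$, and one for all widths at most $1/k$. Run NFDH on each class and stack the results.

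A shelf that is not last in its class is filled to width at least $1-1/k$. Indeed, it is full in the first $k-1$ classes, and in the remaining class it rejected a rectangle of width at most $1/k$. Its rectangles are at least as tall as the next shelf of the class, so their area is at least $1-1/k$ times the height of that shelf. Thus all shelves other than the first of each class have total height at most $\frac k{k-1}A$. The first shelves add at most $k$. ∎

## 3 The Algorithm for 3D Strip Packing

Let $\tilde I$ consist of the items $(x_i,\tilde y_i,z_i)$. Since $\tilde y_i\ge y_i$, it suffices to pack $\tilde I$. We will put its items into slabs of width 1 and a common height. The slabs then differ only in depth, so packing them is a 1D bin packing problem.

We first show that the rounding costs a factor of at most $T_\infty$.

**Lemma 3** *The items of $\tilde I$ fit in a box of size $(1,T_\infty,\mathrm{Opt}(I))$.*

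**Proof:** For $t\in[0,1]$, let $F(t)$ be the supremum of $\sum_j\tilde v_j$ over all finite, possibly empty, lists of positive numbers $v_j$ with sum at most $t$. The function $F$ is nondecreasing, and $0\le F\le T_\infty$ by Lemma 1. Appending $y$ to a list shows that
$$F(t)+\tilde y\le F(t+y)\qquad\text{whenever } t+y\le1.$$

Take an optimum packing of $I$. If item $i$ occupies the interval $(t_i,t_i+y_i)$ in the $y$-direction, give it the interval $(F(t_i),F(t_i)+\tilde y_i)$ instead, and leave its other two intervals unchanged. The new interval lies in $[F(t_i),F(t_i+y_i)]\subseteq[0,T_\infty]$. As $F$ is nondecreasing, $y$-intervals that were disjoint remain disjoint. Any two items were separated in at least one direction, and so they still are. ∎

**Slabs:** The *area* of an item of $\tilde I$ is the area $\tilde y_iz_i\le1$ of its face perpendicular to the $x$-axis. Set
$$c=k^2,\qquad h=\frac{k}{k-1}(c+1)+k=\frac{k+1}{k-1}\,c .$$
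Sort all the items by nonincreasing depth. Cut the list into consecutive batches, closing each batch as soon as its area reaches $c$. Let $d_1\ge\dots\ge d_m$ be the largest depths in the $m$ batches, and let $D=\sum_j d_j$.

Each batch has area less than $c+1$. Applying Lemma 2 to the faces, we pack batch $j$ in a *slab* of size $(d_j,1,h)$. By construction,
$$\text{for } j<m,\text{ the items of slab } j \text{ have total area at least } c \text{ and depths at least } d_{j+1}. \tag{1}$$

**Groups and patterns:** Let $g=\lceil D/k\rceil$. Cut the list of slabs into groups $G_1,G_2,\dots$ of $g$ consecutive slabs, the last group possibly smaller. Let $e_\ell$ be the largest depth in $G_\ell$. Let $L$ be the last index with $e_L>1/k$, or $L=1$ if there is none. The $(L-1)g$ slabs preceding $G_L$ have depth more than $1/k$. Therefore $(L-1)g/k\le D\le kg$, that is, $L-1\le k^2$.

A *pattern* is a vector $p=(p_2,\dots,p_L)$ of nonnegative integers with $\sum_\ell p_\ell e_\ell\le1$. It describes a unit bin with $p_\ell$ places for slabs of $G_\ell$. Every entry is less than $k$, so the number $P$ of patterns satisfies $1\le P\le k^{k^2}$. (For $L=1$ the only pattern is the empty vector.)

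A *cover* is a multiset of patterns that provides at least $g$ places for each of $G_2,\dots,G_L$. Using one place per bin gives a cover of size $(L-1)g\le m$. Hence a smallest cover can be found by trying at most $(m+1)^P$ vectors of multiplicities, which takes polynomial time for fixed $k$.

**Final Algorithm:** Round the widths and form the slabs. Assign the slabs to unit bins, with their depths as sizes, in three steps.

1. Give each slab of $G_1$ its own bin.
2. Pack $G_2,\dots,G_L$ according to a smallest cover.
3. Insert the remaining slabs, whose depths are at most $1/k$, one at a time. Open a new bin only when the slab fits in no existing bin.

The slabs of a bin stand side by side in a layer of size $(1,1,h)$. Output these layers, stacked in the $z$-direction.

**Analysis:** Let $N=T_\infty\mathrm{Opt}(I)/c$. We will show that the algorithm uses little more than $N$ bins. The next lemma is the main step.

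**Lemma 4** *There is a cover of size at most $N+P$.*

**Proof:** Fix the packing of Lemma 3. The face $Q=[0,T_\infty]\times[0,\mathrm{Opt}(I)]$ of its box has area $cN$. For $u\in Q$, consider the line through $u$ parallel to the $x$-axis. For $2\le\ell\le L$, let $p_\ell(u)$ be the number of items on this line that the algorithm put in slabs of the *previous* group $G_{\ell-1}$. Each such item has depth at least $e_\ell$, and the items on a line have total depth at most 1. So $p(u)$ is a pattern.

Let $\alpha_p$ be the area of the set $\{u\in Q:p(u)=p\}$, which is a finite union of rectangles. Then $\sum_p\alpha_p=cN$. A line meets an item exactly when $u$ lies in the projection of that item to $Q$. Hence, by (1),
$$\sum_p\alpha_p\,p_\ell=\int_Qp_\ell(u)\,du=\text{total area of the items in } G_{\ell-1}\ \ge\ cg .$$
It follows that taking $\lceil\alpha_p/c\rceil$ copies of each pattern $p$ gives a cover. Its size is at most $N+P$. ∎

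**Lemma 5** *The algorithm uses at most $\frac k{k-1}N+P+2$ bins.*

**Proof:** By (1), the items of slab $j<m$ have volume at least $c\,d_{j+1}$. By Lemma 3, the volume of $\tilde I$ is at most $cN$. Since $d_1\le1$, we get $D\le N+1$.

If step 3 opens no bin, then by Lemma 4 the number of bins is at most
$$g+N+P\le\Big(1+\frac1k\Big)N+P+2 .$$
Otherwise every bin except the last one opened is filled to more than $1-1/k$. The number of bins is then at most $\frac k{k-1}D+1\le\frac k{k-1}N+3$. Both quantities are within the stated bound. ∎

Each bin contributes height $h=\frac{k+1}{k-1}c\le3k^2$, and $cN=T_\infty\mathrm{Opt}(I)$. Multiplying the bound of Lemma 5 by $h$ gives the main result.

**Theorem 6** *For every fixed integer $k\ge2$, the algorithm runs in polynomial time and packs any instance $I$ with sides at most 1, without rotations, within height*
$$\frac{k(k+1)}{(k-1)^2}\,T_\infty\,\mathrm{Opt}(I)+3k^2\big(k^{k^2}+2\big).$$
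*In particular, for every $\epsilon>0$, 3D strip packing has a polynomial time algorithm with asymptotic approximation ratio at most $T_\infty+\epsilon$.*

## 4 Concluding Remarks

We used exhaustive search to keep the proof elementary. One citation makes both the running time and the additive term polynomial in $k$, as they are in [3]. Karmarkar and Karp [14] pack any 1D bin packing instance with optimum $b$ into $b+O(\log^2b)$ bins in polynomial time. Apply their algorithm to $d_1,\dots,d_m$ in place of steps 1–3.

To bound $b$, note that the numbers $t_p=\alpha_p/c$ from Lemma 4 satisfy
$$\sum_pt_p\,p_\ell\ge g\quad(2\le\ell\le L),\qquad t\ge0,$$
and sum to $N$. A basic solution of this system minimizing $\sum_pt_p$ has at most $L-1\le k^2$ nonzero entries. Rounding it up gives a cover of size at most $N+k^2$, so the proof of Lemma 5 shows that $b\le\frac k{k-1}N+k^2+2$. Since $b+O(\log^2b)\le(1+1/k)b+O(k)$, the resulting height is
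$$\big(1+O(1/k)\big)\,T_\infty\,\mathrm{Opt}(I)+O(k^4).$$

The constant $T_\infty$ enters only through Lemma 3. If all widths are already unit fractions, the optimum packing can be used unstretched, and the same proof gives asymptotic ratio $1+\epsilon$.
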